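\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\boldone}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{External predictions that have seen the trial:\\ the asymptotic minimax cost of leakage for the risk ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

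\begin{document}
\maketitle

\begin{abstract}
Hybrid estimators of the risk ratio gain precision from external predictions, provided that the predictions are independent of the trial. We determine how much of this gain survives when they may share $b$ nats of mutual information with the trial data. Under simple randomization, and for a fixed number of bounded predictions with a well-conditioned covariance matrix, we find the exact local asymptotic minimax mean squared error over all estimators. It is attained by shrinking the hybrid estimator towards the trial-only estimator by an amount that depends on $b$. The gain disappears at a finite threshold. At a risk ratio of one, predictions that would save a fraction $s$ of the sample of an unadjusted analysis guarantee no saving if and only if $b\geq s/\{2(1-s)\}$, which is about $0.18$ bits for $s=20\%$. Blinding changes the scale. If only covariates and outcomes leak, and the conditional correlation of treatment and outcome is at most a small number $\kappa$, then at a risk ratio of one a substantial loss begins at $b$ of order $\kappa^{-2}$.
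\end{abstract}

\section{Introduction}
\label{sec:introduction}
Predictions from externally trained models can sharpen the analysis of a randomized trial without any assumption on their accuracy \citep{Schuler2022,Bartolomeis2025}. What these methods do assume is that the model is independent of the trial.

\citet{Mezger2026} developed such a method for the marginal risk ratio. Their direct hybrid estimator combines several augmented inverse probability weighting (RR-AIPW) estimators and is asymptotically at least as precise as each of them. They require that the external models were trained without the trial outcomes, and they propose to evaluate the method on completed trials, with models built from registries, health records or claims. Independence is hard to certify in that setting. Participants can appear in those databases, and language models recognize many completed trials \citep{Fezzi2026}.

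In this article, we determine how far the independence requirement can be relaxed. We replace it by a bound $b$ on the mutual information between a fixed number of bounded predictions and the trial. We bound the asymptotic mean squared error of a shrunken hybrid estimator (Theorem~\ref{thm:upper}). With the unadjusted analysis as the baseline, we prove that no estimator improves on this bound in the worst case (Theorem~\ref{thm:minimax}). The guaranteed gain is exactly zero beyond an explicit threshold, which can be a small fraction of one bit. The lower bound uses a model that is accurate whenever it answers, and whose only dependence on the trial lies in where it abstains. We also treat leakage of outcomes without treatment assignments, where we obtain matching bounds in the limit of weak treatment effects (Theorem~\ref{thm:blind}).

Three lines of earlier work are closest. First, mutual information controls the error of a statistic selected after looking at the data \citep{Russo2020,Xu2017}. Our upper bound uses the same change of measure, but those results concern a given statistic and do not say what the best subsequent analysis can achieve. Second, our Gaussian limit problem is a variant of the jamming game of \citet{Basar1983} and of least squares under a relative entropy constraint \citep{Levy2004}; the idea of a linear--Gaussian saddle point comes from there. Third, training leakage has been studied for prediction and backtesting with language models \citep{Ludwig2024,Zhang2026}. Our lower bound also borrows the device of hiding an outcome regression in randomly labelled covariate values from \citet{Robins1997}; see also \citet{Mou2022}. To our knowledge, the exact minimax cost of leakage for covariate adjustment has not been determined before.

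\section{Risk ratio estimation under leakage}
\label{sec:riskratio}

\subsection{Setting and target parameter}
The trial consists of independent copies $Z_i=(X_i,A_i,Y_i)$ $(i=1,\ldots,n)$ from a law $P$, with covariates $X\in\R^d$, binary assignment $A$ and binary outcome $Y=Y(A)$. The assignment is independent of $\{X,Y(0),Y(1)\}$, and $\pi_a=\Prob(A=a)\in(0,1)$ is known and fixed. The risks are $p_a(P)=\E\{Y(a)\}$, the target is $R(P)=p_1(P)/p_0(P)$, and $h^*(x,a)=\E(Y\mid X=x,A=a)$.

For a prediction function $h$, the RR-AIPW estimator is $\hat R(h)=\hat p_1(h)/\hat p_0(h)$, where
\[
\hat p_a(h)=\frac1n\sum_{i=1}^n\left[\frac{\mathbb I(A_i=a)}{\pi_a}\{Y_i-h(X_i,a)\}+h(X_i,a)\right].
\]
With $S=(A-\pi_1)/(\pi_0\pi_1)$, its influence function is
\begin{equation}
\label{eq:phi}
\phi(Z;h)=\frac1{p_0(P)}\left[\frac{AY}{\pi_1}-R(P)\frac{(1-A)Y}{\pi_0}
-S\{\pi_0h(X,1)+\pi_1R(P)h(X,0)\}\right].
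\end{equation}
Write $V^h=\Var\{\phi(Z;h)\}$. By Proposition~3 of \citet{Mezger2026},
\begin{equation}
\label{eq:orth}
\E\{\phi(Z;h^*)\,S\,g(X)\}=0\quad\text{for every square-integrable }g,
\end{equation}
so that $V^h\geq V^{h^*}$. Conditioning \eqref{eq:phi} on $\{X,Y(0),Y(1)\}$ and using the Fr\'echet bound $\E\{Y(0)Y(1)\}\leq\min_a p_a(P)$ gives
\begin{equation}
\label{eq:floor}
V^{h^*}\geq\frac{\E[\{Y(1)-R(P)Y(0)\}^2]}{p_0(P)^2}\geq\frac{R(P)\,|R(P)-1|}{p_0(P)}.
\end{equation}

To obtain uniform statements, we let $P=P_n$ vary with $n$.

\begin{assumption}[Trial-only estimator]
\label{ass:trial}
The risks satisfy $p_a(P_n)\to p_a\in(0,1)$. The trial regression $\hat h$ takes values in $[0,1]$ and is cross-fitted over a fixed number of prespecified folds. On each fold, its $L^2(P_n)$ distance from a nonrandom $[0,1]$-valued function $h_n^\dagger$ tends to zero in probability. Moreover, $V^{h_n^\dagger}\to v_0$ and $\liminf_n V^{h^*}\geq v_*\geq0$.
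\end{assumption}

We write $R=p_1/p_0$ and $\hat R_0=\hat R(\hat h)$. By \eqref{eq:floor}, one may always take $v_*=R|R-1|/p_0$.

\subsection{External predictions that depend on the trial}
There are at most $k$ external prediction functions $f_j$, where $k$ is fixed. They take values in $[0,1]$ and are determined, jointly measurably, by a random element $\omega$, such as the trained weights together with prompts and seeds. The conditional law of $\omega$ given the trial data may depend on $n$ and $P_n$.

For fixed $\omega$, let $\Omega$ be the covariance matrix of $\boldsymbol\phi(Z)=\{\phi(Z;h_n^\dagger),\phi(Z;f_1),\ldots\}^{\T}$ for a \emph{new} observation $Z$. The oracle weights, hybrid variance and nominal gain are
\[
\lambda^*=\frac{\Omega^{-1}\boldone}{\boldone^{\T}\Omega^{-1}\boldone},\qquad
V_H=(\lambda^*)^{\T}\Omega\lambda^*,\qquad G=\Omega_{11}-V_H .
\]
Thus $G$ is the variance that the predictions would save in an independent trial.

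\begin{assumption}[Useful predictions with bounded leakage]
\label{ass:leak}
There are constants $\gamma\in(0,v_0-v_*)$, $c>0$ and $b>0$ such that, almost surely, $G\geq\gamma$ and all eigenvalues of $\Omega$ are at least $c$, and such that the mutual information, in nats, satisfies
\[
I(\omega;Z_1,\ldots,Z_n)\leq b .
\]
\end{assumption}

The direct hybrid estimator of \citet{Mezger2026} is $\hat R_H=\hat\lambda^{\T}\{\hat R_0,\hat R(f_1),\ldots\}^{\T}$. Its weights $\hat\lambda$ are computed like $\lambda^*$ from the sample covariance matrix $\hat\Omega$ of the estimated influence functions, after $n^{-1/2}$ times the mean diagonal entry is added to the diagonal. Put $\hat V_H=\hat\lambda^{\T}\hat\Omega\hat\lambda$ and $\hat G=\hat\Omega_{11}-\hat V_H$. For a mean-zero function $y$, let $\GG_ny=n^{-1/2}\sum_iy(Z_i)$, and define
\[
\phi_0=\phi(\cdot;h_n^\dagger),\qquad u=\phi_0-\phi(\cdot;h^*),\qquad w=\phi_0-(\lambda^*)^{\T}\boldsymbol\phi .
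\]

\begin{lemma}[Asymptotic linearity under leakage]
\label{lem:linear}
Under Assumptions~\ref{ass:trial} and \ref{ass:leak}, $\hat G-G=o_P(1)$, $\hat V_H-V_H=o_P(1)$, and
\[
\sqrt n\{\hat R_0-R(P_n)\}=\GG_n\phi_0+o_P(1),\qquad
\sqrt n\{\hat R_H-R(P_n)\}=\GG_n(\phi_0-w)+o_P(1).
\]
\end{lemma}

Bounded leakage therefore does not inflate the apparent quality of the predictions. It acts through $\GG_nw$, because $w$ depends on $\omega$. The correction $\GG_nw$ need no longer have the correlation with the trial-only error that $\hat\Omega$ reports.

\subsection{Shrunken hybrid RR-AIPW estimation}
Define
\[
\Delta=v_0-v_*,\qquad\beta=\gamma/\Delta,\qquad\sigma^2=\gamma(1-\beta),\qquad v_H=v_0-\gamma .
\]
Here $\beta\in(0,1)$ is the nominal gain as a fraction of the largest possible gain. For $r>1$, let
\[
K(r)=\frac{2b+\log r}{r-1},\qquad t(r)=\frac1{\beta+(1-\beta)K(r)},
\]
and set
\begin{equation}
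\label{eq:V}
V(b)=\inf_{r>1}\,r\{v_0-\gamma\,t(r)\},\qquad b^*=\frac{\gamma}{2v_0(1-\beta)} .
\end{equation}

\begin{proposition}[Leakage threshold]
\label{prop:threshold}
If $b\geq b^*$, then $V(b)=v_0$. If $0<b<b^*$, the infimum in \eqref{eq:V} is attained at some $r_b>1$ with $K(r_b)>1$, and $v_H<V(b)<v_0$. Moreover, $V(b)\to v_H$ as $b\downarrow0$.
\end{proposition}

Put $t_b=t(r_b)\in(0,1)$ for $b<b^*$, and $t_b=0$ otherwise. The shrunken hybrid estimator with weight $t$ is
\begin{equation}
\label{eq:shrunk}
\hat R_t=\hat R_0+t\,\frac{\gamma}{\max(\hat G,\gamma)}\,(\hat R_H-\hat R_0).
\end{equation}
As usual in local asymptotic minimax theory, we use the truncated loss $\rho_M(x)=\min(x^2,M)$ and let $M$ grow after $n$.

\begin{theorem}[Shrunken hybrid RR-AIPW estimator]
\label{thm:upper}
Under Assumptions~\ref{ass:trial} and \ref{ass:leak}, for every $M>0$,
\[
\limsup_{n\to\infty}\E\,\rho_M\big[\sqrt n\{\hat R_{t_b}-R(P_n)\}\big]\leq V(b).
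\]
\end{theorem}

Since $V(b)\leq v_0$, shrinkage restores domination of the trial-only estimator in asymptotic mean squared error, with a strict gain for $b<b^*$.

\subsection{The minimax lower bound}
\label{sec:minimax}
We now take the unadjusted analysis as the baseline, so that $h_n^\dagger(x,a)=p_a(P_n)$ and $\hat h$ consists of cross-fitted event proportions. Fix $p_0,p_1\in(0,1)$ and $v\geq0$, and put
\[
v_0=\frac1{p_0^2}\left\{\frac{p_1(1-p_1)}{\pi_1}+\frac{R^2p_0(1-p_0)}{\pi_0}\right\},\qquad
v_*=\max\left(v,\frac{R|R-1|}{p_0}\right).
\]
Fix $k\geq1$, $\gamma\in(0,v_0-v_*)$ and $0<c<\gamma v_H/(2v_0)$. Let $\cC_n(b)$ be the class of all trial laws $P$ and prediction mechanisms that satisfy Assumption~\ref{ass:leak} together with
\[
|p_a(P)-p_a|\leq n^{-1/4}\quad(a=0,1),\qquad V^{h^*}\geq v .
\]
The choice $v=0$ places no restriction on the efficiency bound. The minimax risk is
\[
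\cR_{n,M}(b)=\inf_{\hat R}\,\sup_{\cC_n(b)}\E\,\rho_M\big[\sqrt n\{\hat R-R(P)\}\big].
\]
The infimum is over all estimators. They may be biased or randomized, may use the constants that define the class, and may evaluate the prediction functions at any covariate value.

\begin{theorem}[Exact minimax risk]
\label{thm:minimax}
In the setting of Section~\ref{sec:minimax}, for every $b>0$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\cR_{n,M}(b)
=\lim_{M\to\infty}\limsup_{n\to\infty}\cR_{n,M}(b)=V(b).
\]
The lower bound holds with a single external prediction.
\end{theorem}

Consequently, a first-order gain over the unadjusted analysis can be guaranteed if and only if $b<b^*$. In terms of the nominal sample size reduction ${\rm SSR}=\gamma/v_0$ and its largest possible value ${\rm SSR}_{\max}=\Delta/v_0$, the threshold is given by
\begin{equation}
\label{eq:ssr}
\frac1{2b^*}=\frac1{\rm SSR}-\frac1{{\rm SSR}_{\max}} .
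\end{equation}
For $R=1$ and $v=0$, we have ${\rm SSR}_{\max}=1$ and $b^*={\rm SSR}/\{2(1-{\rm SSR})\}$.

The same construction shows what can happen when the leakage is ignored.

\begin{proposition}[Direct hybrid estimator under leakage]
\label{prop:failure}
In the setting of Section~\ref{sec:minimax}, for every $b>0$ there is a sequence of members of $\cC_n(b)$ along which $\hat V_H\to_Pv_H$, but
\[
\sqrt n\{\hat R_H-R(P_n)\}\rightsquigarrow
N\Big(0,\;v_H+2\sigma\{2b(v_H-\sigma^2)\}^{1/2}+2b\sigma^2\Big).
\]
\end{proposition}

Hence the usual Wald interval can undercover for every $b>0$, and the excess variance is of order $b^{1/2}$ for small $b$.

\subsection{Leakage of outcomes without assignments}
A registry may contain the covariates and outcomes of participants but not their blinded assignments. Under the sharp null hypothesis, adjustment based on such data is harmless \citep{Rosenbaum2002}. Otherwise, the outcomes carry some information about the assignments.

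For $\kappa\in(0,1]$, let $\cC_n(b,\kappa)$ be the subclass of $\cC_n(b)$ in which $\omega$ is conditionally independent of $(A_i)_{i\leq n}$ given $(X_i,Y_i)_{i\leq n}$, and
\[
|\Corr(A,Y\mid X)|\leq\kappa\quad\text{almost surely}.
\]
The correlation is taken to be zero where $Y$ is conditionally constant. Let $\cR_{n,M}(b,\kappa)$ be the corresponding minimax risk, and put
\[
t_{b,\kappa}=\frac1{1+2b\kappa^2(1-\beta)},\qquad V(b,\kappa)=v_0-\gamma\,t_{b,\kappa}.
\]

\begin{theorem}[Blinded leakage]
\label{thm:blind}
In the setting of Section~\ref{sec:minimax}, there is a constant $C$ depending only on $p_0$ and $\pi_1$ such that, for all $b>0$ and $\kappa\in(0,1]$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\cR_{n,M}(b,\kappa)\leq V(b,\kappa)+C\kappa .
\]
The estimator \eqref{eq:shrunk} with $t=t_{b,\kappa}$ satisfies this bound. If $p_0=p_1$, then also
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\cR_{n,M}(b,\kappa)\geq V(b,\kappa)-\delta(\kappa),
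\]
where $\delta(\kappa)$ does not depend on $b$ and tends to zero as $\kappa\downarrow0$.
\end{theorem}

For weak effects, the loss therefore depends on $b$ only through $b\kappa^2$, to leading order.

\section{Numerical illustration}
\label{sec:numerical}

\subsection{Design}
We evaluated the asymptotic formulas at $R=1$ and $v=0$, where the ratios to $v_0$ do not depend on the event rate or the allocation. No simulation is involved. The nominal reductions of 6\% and 20\% correspond roughly to the largest gains reported by \citet{Mezger2026} and \citet{Bartolomeis2025}, respectively, although those were measured against covariate-adjusted baselines. Leakage is reported in bits, that is, as $b/\log2$.

\subsection{Results}
\begin{table}[h]
\caption{Leakage, in bits, at which the best guaranteed gain is halved, at which the variance in Proposition~\ref{prop:failure} reaches $v_0$, and at which the best guaranteed gain vanishes}
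\centering
\begin{tabular}{rrrr}
\hline
Nominal SSR & Gain halved & Direct hybrid reaches $v_0$ & No guaranteed gain\\
\hline
6\%  & 0.0042 & 0.013 & 0.046\\
20\% & 0.019  & 0.061 & 0.18\\
50\% & 0.11   & 0.39  & 0.72\\
\hline
\end{tabular}
\label{tab:bits}
\end{table}

Table~\ref{tab:bits} shows that half of the gain is lost well before the threshold. At the halving points, the optimal weights $t_b$ are 0.71, 0.73 and 0.78. By \eqref{eq:ssr}, one bit removes any nominal reduction of up to 58\%. In contrast, for blinded leakage with $\kappa=0.05$ and a nominal reduction of 20\%, the leading term $V(b,\kappa)$ loses half of the gain only at about 360 bits.

\section{Discussion}
\label{sec:discussion}
The variance guarantee of \citet{Mezger2026} tolerates inaccurate predictions, but it is sensitive to their dependence on the trial. A bound on mutual information can replace independence, after shrinkage, and preserves a gain exactly when it is below $b^*$. When effects are weak, withholding the assignments from the external model permits far more leakage.

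These are worst-case statements. The least favourable mechanism knows the population and exploits the variation of the prediction function between training runs; we do not claim that ordinary training behaves in this way. The analyst must also supply $b$ and $\gamma$. Optimal confidence intervals, and the exact blinded minimax risk at a fixed $\kappa$, remain open.

\appendix
\section{Proofs}
Norms and inner products are those of $L^2$ under the law of one observation, with $\omega$ held fixed.

\subsection{Asymptotic linearity under leakage}
Let $Q_n$ be the joint law of $\omega$ and the trial data, and let $Q_n^\otimes$ be the product of its marginals. Their relative entropy is at most $b$. The Donsker--Varadhan inequality gives
\begin{equation}
\label{eq:dv}
\E_{Q_n}(g)\leq b+\log\E_{Q_n^\otimes}(e^g)
\end{equation}
for every $Q_n$-integrable $g$ that is bounded above. For an event $F$, taking $g=\mathbb I_F\log\{1/Q_n^\otimes(F)\}$ yields $Q_n(F)\leq(b+\log2)/\log\{1/Q_n^\otimes(F)\}$. Hence a term that is $o_P(1)$ under $Q_n^\otimes$ is also $o_P(1)$ under $Q_n$.

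\begin{proof}[Proof of Lemma~\ref{lem:linear}]
It suffices to work under $Q_n^\otimes$, where we condition on $\omega$. The scores are uniformly bounded and $p_0(P_n)$ stays away from zero, so the following estimates are uniform in $\omega$. For fixed $h$ with values in $[0,1]$,
\[
\sqrt n\{\hat R(h)-R(P_n)\}=\frac{p_0(P_n)}{\hat p_0(h)}\,\GG_n\phi(\cdot;h)=\GG_n\phi(\cdot;h)+o_P(1)
\]
by Chebyshev's inequality. Replacing $h_n^\dagger$ by $\hat h$ changes $\sqrt n\,\hat p_a$ by one term per fold. Given the other folds, each term has mean zero and variance at most a constant times $\|\hat h-h_n^\dagger\|^2$, so it is $o_P(1)$. The conditional Markov inequality likewise shows that the empirical mean of $(\hat h-h_n^\dagger)^2$ is $o_P(1)$ in each arm. Together with Chebyshev's inequality, this gives $\hat\Omega-\Omega=o_P(1)$.

The ridge term vanishes, and the eigenvalues of $\Omega$ lie in a fixed compact subset of $(0,\infty)$. Therefore $\lambda^*$ is bounded and $\hat\lambda-\lambda^*=o_P(1)$. Since both weight vectors sum to one, all the assertions follow.
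\end{proof}

The functions $u$ and $w$ are uniformly bounded and have the form $Sg(X)$. Put $\Delta_n=\|u\|^2=V^{h_n^\dagger}-V^{h^*}$. From $\Omega\lambda^*=V_H\boldone$ and \eqref{eq:orth},
\[
\ip{\phi_0}{u}=\Delta_n,\qquad\|w\|^2=\ip{\phi_0}{w}=\ip{u}{w}=G .
\]
In particular, $\gamma\leq G\leq\Delta_n$ and $\limsup_n\Delta_n\leq\Delta$. For fixed $t$, Lemma~\ref{lem:linear} gives
\begin{equation}
\label{eq:split}
\sqrt n\{\hat R_t-R(P_n)\}=\GG_n(e_n-t\xi_n)+o_P(1),\qquad
e_n=\phi_0-\frac{t\gamma}{\Delta_n}u,\quad
\xi_n=\frac\gamma Gw-\frac\gamma{\Delta_n}u .
\end{equation}
The function $e_n$ does not depend on $\omega$. With $\sigma_n^2=\gamma-\gamma^2/\Delta_n$,
\begin{equation}
\label{eq:moments}
\ip{e_n}{\xi_n}=0,\qquad\|\xi_n\|^2\leq\sigma_n^2,\qquad
\|e_n\|^2=V^{h_n^\dagger}-2t\gamma+t^2(\gamma-\sigma_n^2),
\end{equation}
and $\limsup_n\sigma_n^2\leq\sigma^2$.

\subsection{The threshold and the Gaussian problem}
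Put $\nu^2(t)=v_0-2t\gamma+t^2\beta\gamma=v_*+\Delta(1-t\beta)^2$ and
\[
F(r,t)=r\{\nu^2(t)+t^2\sigma^2K(r)\}.
\]
For fixed $r>1$, this quadratic is minimized at $t=t(r)$, with value $\Phi(r)=r\{v_0-\gamma t(r)\}$.

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
We have $\Phi(r)\to v_0$ as $r\downarrow1$. The inequality $\Phi(r)\geq v_0$ is equivalent to
\[
v_0\beta(r-1)+v_0(1-\beta)(2b+\log r)\geq\gamma(r-1)+\gamma .
\]
Since $v_0\beta\geq\gamma$, it holds for all $r>1$ if $b\geq b^*$. If $b<b^*$, it fails for $r$ close to one. In addition,
\[
\Phi(r)=rv_*+\Delta(1-\beta)\,rK(r)\,t(r)\longrightarrow\infty\quad(r\to\infty),
\]
because $rK(r)\geq\log r$ and $t(r)\to1/\beta$. For $b<b^*$, the function $F$ therefore has an interior minimizer $(r_b,t_b)$. The derivative of $rK(r)$ is $\{1-K(r)\}/(r-1)$, so stationarity in $r$ gives
\begin{equation}
\label{eq:foc}
K(r_b)=1+\frac{(r_b-1)\nu^2(t_b)}{t_b^2\sigma^2}.
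\end{equation}
This exceeds one because $t_b\beta<1$. Hence $t_b<1$ and $V(b)>v_H$. Finally, $\Phi(1+b^{1/2})\to v_H$ as $b\downarrow0$.
\end{proof}

Let $(T,U)$ be a centred Gaussian vector with $\Var(T)=v_0$ and $\Var(U)=\Cov(T,U)=\Delta$, and let $N$ be an independent standard normal variable.

\begin{lemma}[Least favourable Gaussian law]
\label{lem:gauss}
For every $b>0$ there are $r\geq1$ and a linear combination $H$ of $T$ and $U$ such that
\[
0<\Var(H)+r-1-\log r\leq2b,
\]
and such that $W=\beta U+\sigma(H+r^{1/2}N)$ satisfies $\min_t\Var(T-tW)=V(b)$.
\end{lemma}

\begin{proof}
If $b\geq b^*$, take $r=1$ and $H=-\gamma T/(\sigma v_0)$. Then $\Var(H)=2b^*$ and $\Cov(T,W)=0$.

If $b<b^*$, write $r=r_b$, $t=t_b$, $K=K(r_b)$ and $\nu^2=\nu^2(t_b)=\Var(T-t\beta U)$. Take $H=-(r-1)(T-t\beta U)/(t\sigma)$. By \eqref{eq:foc},
\[
\Var(H)+r-1-\log r=(r-1)K-\log r=2b .
\]
Moreover, $T-tW=r(T-t\beta U)-t\sigma r^{1/2}N$. Using \eqref{eq:foc} again,
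\begin{align*}
\Var(T-tW)&=r^2\nu^2+rt^2\sigma^2=F(r,t)=V(b),\\
\Cov(T-tW,W)&=r\gamma(1-t\beta)-r(r-1)\nu^2/t-rt\sigma^2
=r\gamma\{1-t\beta-t(1-\beta)K\}=0 .\qedhere
\end{align*}
\end{proof}

\subsection{The shrunken hybrid RR-AIPW estimator}
The sharp constant comes from the fact that leakage cannot change the marginal law of the trial.

\begin{lemma}[Quadratic bound]
\label{lem:quad}
Suppose $I(\omega;Z_1,\ldots,Z_n)\leq b$. Let $e_n$ and $y_n$ be uniformly bounded, mean-zero and orthogonal functions, of which only $y_n$ may depend on $\omega$. If $\|e_n\|\to\nu$ and $\|y_n\|\leq s+o(1)$ uniformly in $\omega$, then for all $r>1$ and $M>0$,
\[
\limsup_n\E\,\rho_M\{\GG_n(e_n+y_n)\}\leq r\{\nu^2+s^2K(r)\}.
\]
\end{lemma}

\begin{proof}
Fix $s'>s$, put $\mu=(r-1)/(2rs'^2)$, and apply \eqref{eq:dv} to
\[
g=\mu\rho_M(\GG_ne_n+\GG_ny_n)-\mu r(\GG_ne_n)^2 .
\]
For $x\in\R$ and $0\leq z\leq s'$,
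\[
\E\exp\{\mu(x+zN)^2\}=(1-2\mu z^2)^{-1/2}\exp\left(\frac{\mu x^2}{1-2\mu z^2}\right)\leq r^{1/2}e^{\mu rx^2}.
\]
Under $Q_n^\otimes$ and given $\omega$, the pair $(\GG_ne_n,\GG_ny_n)$ is a normalized sum of independent, uniformly bounded vectors with diagonal covariance matrix, and $e^g$ is a bounded continuous function of this pair. The Lindeberg theorem applies along every sequence of values of $\omega$ for which the variances converge. It follows that $\limsup_n\E_{Q_n^\otimes}(e^g)\leq r^{1/2}$.

Under $Q_n$ we still have $\E\{(\GG_ne_n)^2\}=\|e_n\|^2$. Thus \eqref{eq:dv} bounds the required limit by
\[
r\nu^2+(b+\tfrac12\log r)/\mu=r\{\nu^2+s'^2K(r)\}.
\]
Now let $s'\downarrow s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The loss is bounded and Lipschitz, so the remainder in \eqref{eq:split} can be dropped. For $b\geq b^*$ we have $t_b=0$, and the claim is immediate. Otherwise, let $r=r_b$ and $t=t_b$. It suffices to consider subsequences along which $\sigma_n^2\to\sigma_\infty^2\leq\sigma^2$. Lemma~\ref{lem:quad} with $y_n=-t\xi_n$, together with \eqref{eq:moments}, gives the bound
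\[
r\big[v_0-2t\gamma+t^2\gamma+t^2\sigma_\infty^2\{K(r)-1\}\big].
\]
Since $K(r_b)>1$, this is at most its value at $\sigma_\infty=\sigma$, which is $F(r_b,t_b)=V(b)$.
\end{proof}

\subsection{A prediction function that abstains}
A \emph{design} consists of a number $\beta'\in(0,1)$ and a random label $\ell$ taking four values with positive probabilities. The labels carry distinct risk vectors $h^\ell=(h_0^\ell,h_1^\ell)\in(0,1)^2$. These vectors have mean $p=(p_0,p_1)$, differ from $p$, and do not all lie on one line.

Let $P^0$ be the law of $\zeta=(\ell,B,A,Y)$ under which $\ell$, $B\sim\operatorname{Bernoulli}(\beta')$ and $A$ are independent, and $Y$ has conditional mean $h_A^\ell$. Set $J=\ell$ if $B=1$, and $J=\varnothing$ otherwise. The prediction will be $h^J$, where $h^\varnothing=p$. Thus $B=0$ means that the model abstains and returns the marginal risks.

Let $\cH$ be the finite-dimensional space of mean-zero functions of $\zeta$ in $L^2(P^0)$. Let $\cO\subset\cH$ consist of the functions of $(J,A,Y)$, and let $\cA\subset\cO$ consist of the functions $Sg(J)$. In this subsection,
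\[
\phi_0=\phi(\cdot;p),\qquad u=\phi_0-\phi(\cdot;h^\ell)=Sg_*(\ell),\qquad w=\phi_0-\phi(\cdot;h^J)=Bu\in\cA,
\]
where $\E\{g_*(\ell)\}=0$. Put $\Delta'=\|u\|^2$, $\gamma'=\|w\|^2=\beta'\Delta'$ and $\sigma'^2=\gamma'(1-\beta')$.

We treat two cases together. In the \emph{unblinded case}, let $\bar S=S$ and $\kappa'=1$, and let $e$ be a linear combination of $\phi_0$ and $u$. In the \emph{blinded case}, let $\bar S=\E(S\mid\ell,Y)$ and $e=0$, and suppose that $|\Corr(A,Y\mid\ell)|=\kappa'\in(0,\kappa)$ for every label. Since $Y$ is binary, in both cases
\[
\E(\bar S\mid\ell)=0,\qquad\E(S\bar S\mid\ell)=\E(\bar S^2\mid\ell)=\kappa'^2\,\E(S^2).
\]
The function
\[
\xi=\frac{(B-\beta')\bar Sg_*(\ell)}{\kappa'\sigma'}
\]
has norm one and is orthogonal to every function of $(\ell,A,Y)$ and every function of $(\ell,B)$. Using \eqref{eq:orth} with covariate $(\ell,B)$, and $\E\{g_*(\ell)\mid J\}=Bg_*(\ell)$, we obtain
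\begin{equation}
\label{eq:anc}
\ip{y}{\phi_0}=\ip yu=\ip yw,\qquad
\ip y\xi=\frac{\kappa'(1-\beta')}{\sigma'}\ip yw\qquad(y\in\cA).
\end{equation}
In particular, $\ip w\xi=\kappa'\sigma'$.

Let $\GG$ be the centred Gaussian linear process on $\cH$ with covariance $\ip\cdot\cdot$. For $r\geq1$, define
\begin{equation}
\label{eq:Gprime}
\GG'y=\GG y+\ip y\xi\{\GG e+(r^{1/2}-1)\GG\xi\},\qquad
v'=\min_t\Var(\GG'\phi_0-t\,\GG'w).
\end{equation}
The law of $\GG'$ has density $L(\GG e,\GG\xi)$ with respect to that of $\GG$, where $L(x,\cdot)$ is the density of $N(x,r)$ with respect to $N(0,1)$. Their relative entropy is $(\|e\|^2+r-1-\log r)/2$. Also $v'>0$, because $\phi_0$ and $w$ are linearly independent.

\begin{lemma}[Lower bound from a design]
\label{lem:design}
Suppose that
\[
\Delta'<\Delta,\qquad\gamma'>\gamma,\qquad\gamma'(v_0-\gamma')>2cv_0,\qquad\|e\|^2+r-1-\log r<2b .
\]
Then, for every $M$, we have $\liminf_n\cR_{n,M}(b)\geq\E\rho_M(v'^{1/2}N)$ in the unblinded case, and the same bound holds for $\cR_{n,M}(b,\kappa)$ in the blinded case.
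\end{lemma}

\begin{proof}
\emph{Step 1: a least favourable path.}
Let $t'$ attain the minimum in \eqref{eq:Gprime}, and put $\varepsilon=\GG'(\phi_0-t'w)$. If $y\in\cA$ is orthogonal to $w$, then \eqref{eq:anc} shows that it is orthogonal to $\phi_0$, $u$, $e$ and $\xi$. Hence $\GG'y=\GG y$ is uncorrelated with $\varepsilon$. So is $\GG'w$, by the choice of $t'$. The linear functional $y\mapsto\Cov(\GG'y,\varepsilon)/v'$ therefore vanishes on $\cA$.

Consider the family of laws of $\zeta$ obtained by varying the joint law of $(\ell,B)$ and the four true risk vectors, with $A$ still independent of $(\ell,B)$. The induced law of $(J,A,Y)$ is described by the five probabilities of $J$ and the five conditional risk vectors. These can be moved in every direction. This is clear except for the risk vector at $J=\varnothing$. That vector is an average of the other four, which affinely span $\R^2$, so it can be moved freely through the law of $\ell$ given $B=0$. The only constraint on the induced law is thus $\Prob(A=1\mid J)=\pi_1$, and the induced scores fill the orthogonal complement of $\cA$ in $\cO$.

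It follows that the family contains a smooth path $P^\tau$ through $P^0$ whose score $j$ satisfies
\begin{equation}
\label{eq:score}
\ip yj=\Cov(\GG'y,\varepsilon)/v'\qquad(y\in\cO).
\end{equation}
The score is a function of $(\ell,B)$ plus a function of $(\ell,A,Y)$, so $\ip\xi j=0$. Since $\ip{\phi_0}j=1$, the risk ratio along the path is $R+\tau+O(\tau^2)$. Fix $\theta\in\R$, take $\tau=\theta/\sqrt n$, and write $\beta_\ell=P^\tau(B=1\mid\ell)$. The five prediction values $h^J$ and the functions $e$ and $\xi$ keep their definitions under $P^0$.

\emph{Step 2: the leakage.}
For an integer $m\geq2$, put $\tilde L_m=(1-1/m)\min(L,m)$ and
\[
L_m(x,z)=\tilde L_m(x,z)+1-\E\{\tilde L_m(x,N)\}.
\]
Then $L_m$ is continuous, $\E\{L_m(x,N)\}=1$, and $1/m\leq L_m\leq1+\min(L,m)$. Also $L_m\to L$ pointwise. By dominated convergence, $\E\{(L_m\log L_m)(\GG e,\GG\xi)\}<b$ for all large $m$. Fix such an $m$.

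Draw $(\ell_i,A_i,Y_i)_{i\leq n}$ independently from their marginal law under $P^\tau$. Given these variables, draw $(B_i)_{i\leq n}$ from the law whose density with respect to independent $\operatorname{Bernoulli}(\beta_{\ell_i})$ variables is
\begin{equation}
\label{eq:tilt}
D_n^{-1}L_m\big(\GG_ne-\theta\ip ej,\ \GG_n\xi\big),
\end{equation}
where $D_n$ is the conditional normalizing constant. In the blinded case, this law does not involve the assignments.

Under the independent Bernoulli law, $\GG_n\xi$ is conditionally a normalized sum of independent bounded terms. Its conditional mean tends to zero in probability, because $\beta_\ell-\beta'=O(n^{-1/2})$ and $\E(\bar S\mid\ell)=0$. Its conditional variance tends to one. The Lindeberg theorem and tightness of $\GG_ne$ give $D_n\to1$ in probability, under both $(P^0)^n$ and the contiguous law $(P^\tau)^n$. Under $(P^\tau)^n$, the two arguments of $L_m$ converge in law to $(\GG e,\GG\xi)$. As \eqref{eq:tilt} is bounded and bounded away from zero, its expected conditional relative entropy converges to $\E\{(L_m\log L_m)(\GG e,\GG\xi)\}$. It is therefore less than $b$ for large $n$.

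\emph{Step 3: realization by a prediction function.}
Choose $20n^3$ points in $\R^d$. Give each label to $n^3$ of them, and let $X$ be uniform on the points with label $\ell$. The other $16n^3$ points have probability zero. This defines the trial law. Call the law under which the variables $B(x)\sim\operatorname{Bernoulli}(\beta_{\ell(x)})$ are independent over the labelled points the reference law. If the $X_i$ are distinct, set $B(X_i)=B_i$ and draw the other $B(x)$ from the reference law. If there is a tie, which has probability at most $1/n$, draw all of them from the reference law.

At a labelled point, let $f(x,\cdot)=h^{\ell(x)}$ if $B(x)=1$, and $f(x,\cdot)=p$ otherwise. Extend $f$ to the unlabelled points by a fixed rule so that each of its five values is taken exactly $4n^3$ times, and set $f=p$ outside the $20n^3$ points. Let $\omega$ be the table of $f$. Mutual information is at most the expected relative entropy from any law that does not depend on the data. Step~2 and the data processing inequality therefore give $I(\omega;Z_1,\ldots,Z_n)<b$ for large $n$.

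Within each label, the fraction of points with $B(x)=1$ converges in probability to $\beta'$. Hence $G\to_P\gamma'>\gamma$ and
\[
\Omega\longrightarrow_P\begin{pmatrix}v_0&v_0-\gamma'\\v_0-\gamma'&v_0-\gamma'\end{pmatrix}.
\]
The smallest eigenvalue of the limit is at least its determinant divided by its trace, which exceeds $c$. On the event of vanishing probability that $G<\gamma$ or the eigenvalue condition fails, replace $f$ by one fixed table that satisfies both conditions. This cannot increase the mutual information. In addition, $V^{h^*}\to v_0-\Delta'>v$, and in the blinded case the conditional correlations tend to $\kappa'<\kappa$ in absolute value. For large $n$, the construction thus belongs to the required class. So does its image under any permutation of the $20n^3$ points.

Apply a uniformly random permutation. Outside the two exceptional events, and given $(\zeta_i)_{i\leq n}$, the pair $\{f,(X_i)_{i\leq n}\}$ is then uniform over all tables that take each value $4n^3$ times and all distinct points with $f(X_i,\cdot)=h^{J_i}$. Indeed, permutations act transitively on these pairs. This conditional law depends only on $(J_i)_{i\leq n}$. Every estimator $\hat R$ therefore induces a randomized function $\tilde R$ of $(J_i,A_i,Y_i)_{i\leq n}$, the same for all $\theta$ and $m$. The maximal risk of $\hat R$ is at least the risk of $\tilde R$ under the law of Step~2, minus $o(1)$.

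\emph{Step 4: passage to the limit.}
Take estimators within $1/n$ of the minimax risk, and a subsequence along which that risk converges to its lower limit $\cR$. Put $\hat\theta_n=\sqrt n(\tilde R-R)$. Along a further subsequence, $(\hat\theta_n,\GG_n)\rightsquigarrow(\hat\theta,\GG)$ under $(P^0)^n$, with $\hat\theta\in[-\infty,\infty]$.

Given $(J_i,A_i,Y_i)_{i\leq n}$ and the randomization, the restriction of $\GG_n$ to $\cO^\perp$ is a normalized sum of independent, bounded, centred vectors. Its conditional covariance converges in probability to a constant. By the Lindeberg theorem, $\GG|_{\cO^\perp}$ is independent of $(\hat\theta,\GG|_{\cO})$. Thus the conditional law of $\hat\theta$ given $\GG$ depends only on $\GG|_{\cO}$.

The likelihood ratio of the law of Step~2 with respect to $(P^0)^n$ is the product of \eqref{eq:tilt} and the likelihood ratio of a smooth multinomial family. It converges jointly with $\hat\theta_n$ to
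\[
\exp(\theta\,\GG j-\theta^2\|j\|^2/2)\,L_m(\GG e-\theta\ip ej,\GG\xi).
\]
Apply the portmanteau theorem for nonnegative continuous functions, and then Fatou's lemma as $m\to\infty$. For every $\theta$, we obtain
\[
\cR\geq\E\Big\{\rho_M(\hat\theta-\theta)\exp(\theta\,\GG j-\theta^2\|j\|^2/2)\,L(\GG e-\theta\ip ej,\GG\xi)\Big\}.
\]
The weight in this expectation is the density of the process $\GG'+\theta\ip\cdot j$. The right side is therefore the risk of a randomized estimator of $\theta$ based on $(\GG'y+\theta\ip yj)_{y\in\cO}$. By \eqref{eq:score},
\[
\GG'y+\theta\ip yj=\ip yj(\varepsilon+\theta)+(\GG'y-\ip yj\varepsilon)\qquad(y\in\cO),
\]
where the last term is independent of $\varepsilon$ and free of $\theta$. So $\hat\theta$ is a randomized estimator based on $\varepsilon+\theta\sim N(\theta,v')$. Replacing its infinite values by zero does not increase the loss. For a symmetric loss that is nondecreasing in the absolute error, the observation itself is a minimax estimator of a normal mean among all randomized estimators \citep[Proposition~8.6]{Vaart1998}. Hence $\cR\geq\E\rho_M(v'^{1/2}N)$.
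\end{proof}

\subsection{The minimax risk and the direct hybrid estimator}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By \eqref{eq:floor}, every sequence of members of $\cC_n(b)$ satisfies Assumptions~\ref{ass:trial} and \ref{ass:leak}. Applying Theorem~\ref{thm:upper} to a sequence that nearly attains the maximal risk of $\hat R_{t_b}$ gives the upper bound.

For the lower bound, let the label be a pair $(y_0,y_1)\in\{0,1\}^2$ with means $(p_0,p_1)$ and full support. Put $h_a^\ell=p_a+\eta(y_a-p_a)$ with $\eta\in(0,1)$. These vectors form a design, and direct expansion gives
\[
\Delta'=\frac{\eta^2\Var(\pi_0y_1+\pi_1Ry_0)}{\pi_0\pi_1p_0^2}
=\eta^2\left[v_0-\frac{\E\{(y_1-Ry_0)^2\}}{p_0^2}\right].
\]
As $\E(y_0y_1)\uparrow\min(p_0,p_1)$, the bracket tends to $v_0-R|R-1|/p_0\geq\Delta$. Every $\Delta'\in(0,\Delta)$ is therefore attainable, and we can let $\Delta'\uparrow\Delta$ and $\gamma'\downarrow\gamma$.

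In the unblinded case $w=\beta'u+\sigma'\xi$, so
\begin{equation}
\label{eq:unblinded}
\GG'\phi_0=\GG\phi_0,\qquad\GG'w=\beta'\GG u+\sigma'(\GG e+r^{1/2}\GG\xi).
\end{equation}
Let $H=a_1T+a_2U$ and $r_0$ be the pair given by Lemma~\ref{lem:gauss}. For $\alpha\in(0,1)$, take $e=\alpha(a_1\phi_0+a_2u)$ and $r=1+\alpha(r_0-1)$. All conditions of Lemma~\ref{lem:design} hold once $(\Delta',\gamma')$ is close enough to $(\Delta,\gamma)$. By \eqref{eq:unblinded}, $v'$ is a continuous function of $(\Delta',\gamma',\alpha)$ whose value at $(\Delta,\gamma,1)$ is $V(b)$. Let $M\to\infty$, then $(\Delta',\gamma')\to(\Delta,\gamma)$, and finally $\alpha\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Use the same designs with $\theta=0$, $r=1$ and
\[
e=-\alpha(2b)^{1/2}(\phi_0-\beta'u)/\nu',\qquad\nu'^2=\|\phi_0-\beta'u\|^2=v_0-\gamma'-\sigma'^2 .
\]
In Step~3 above, $\lambda^*\to_P(0,1)^{\T}$. Lemma~\ref{lem:linear} shows that $\hat V_H\to_Pv_0-\gamma'$ and that the normalized error of $\hat R_H$ is $\GG_n(\phi_0-w)+o_P(1)$. By \eqref{eq:tilt}, its limit law is that of $\GG(\phi_0-w)$ under the density $L_m(\GG e,\GG\xi)$. By Scheff\'e's lemma, this law tends to that of $\GG'(\phi_0-w)$ as $m\to\infty$. By \eqref{eq:unblinded}, the latter is centred normal with variance
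\[
\{\nu'+\alpha\sigma'(2b)^{1/2}\}^2+\sigma'^2 .
\]
Letting $m\to\infty$ and $(\Delta',\gamma',\alpha)\to(\Delta,\gamma,1)$ sufficiently slowly with $n$ gives the asserted sequence.
\end{proof}

\subsection{Blinded leakage}
\begin{proof}[Proof of Theorem~\ref{thm:blind}]
\emph{Upper bound.}
Take $t=t_{b,\kappa}$ and put $y=e_n-t\xi_n$, with $e_n$ and $\xi_n$ as in \eqref{eq:split}. A bar denotes conditional expectation given $(X,Y)$, with $\omega$ fixed. Since $Y$ is binary, $\E(\bar S^2\mid X)\leq\kappa^2\E(S^2)$. Hence $\|\bar\xi_n\|\leq\kappa\sigma_n$ and $\|\bar u\|\leq\kappa\Delta_n^{1/2}$. With all parameters evaluated at $P_n$,
\[
p_0\phi_0=(1-R)Y+S\{\pi_0(Y-p_1)+\pi_1R(Y-p_0)\},\qquad|p_1-p_0|=|\E(\bar SY)|\leq\|\bar S\| .
\]
It follows that $\|\bar e_n\|\leq C_1\kappa$ for large $n$. Here and below, the constants depend only on $p_0$ and $\pi_1$, which also bound $\gamma$ and $\sigma$.

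Given $\omega$ and $(X_i,Y_i)_{i\leq n}$, the assignments are independent and have their original conditional laws. By concavity of $\min(\cdot,M)$,
\[
\E\rho_M(\GG_ny)\leq\E\rho_M(\GG_n\bar y)+\E(\Sigma_n),\qquad
\Sigma_n=\frac1n\sum_{i=1}^n\Var\{y(Z_i)\mid\omega,X_i,Y_i\},
\]
where the conditional variances are computed from the law of $A$ given $(X,Y)$ under $P_n$. The variable $\Sigma_n$ is bounded. It equals $\|y-\bar y\|^2+o_P(1)$ under $Q_n^\otimes$, and hence under $Q_n$. By \eqref{eq:moments}, $\limsup_n\E(\Sigma_n)\leq v_0-2t\gamma+t^2\gamma$.

Next apply Lemma~\ref{lem:quad} to the pair $(0,t\bar\xi_n)$, with $r=1+(2b)^{1/2}$. Since $\log r\leq r-1$, we have $K(r)\leq r$, and so
\[
\limsup_n\E\rho_M(t\,\GG_n\bar\xi_n)\leq t^2\kappa^2\sigma^2\{1+(2b)^{1/2}\}^2 .
\]
The function $\rho_M^{1/2}$ is subadditive, and $\E\{(\GG_n\bar e_n)^2\}=\|\bar e_n\|^2$. By Minkowski's inequality, the limiting risk along any sequence of members of $\cC_n(b,\kappa)$ is at most
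\[
v_0-2t\gamma+t^2\gamma+\{t\sigma\kappa(2b)^{1/2}+C_2\kappa\}^2 .
\]
Our choice of $t$ gives $2bt^2\sigma^2\kappa^2=\gamma t(1-t)\leq\gamma/4$. The last display is therefore at most $v_0-\gamma t+C\kappa$.

\emph{Lower bound.}
Let $p_0=p_1$, so that $v_0=(1-p_0)/(\pi_0\pi_1p_0)$. Fix $\Delta''\in(\gamma,\Delta)$. Choose a two-valued variable $q\in(0,1)$ with mean $p_0$ and variance $\pi_0\pi_1p_0^2\Delta''$, and an independent uniform sign $\chi$. Take $\ell=(q,\chi)$ and
\[
h_1^\ell=q+\chi\kappa'\{q(1-q)\pi_0/\pi_1\}^{1/2},\qquad
h_0^\ell=q-\chi\kappa'\{q(1-q)\pi_1/\pi_0\}^{1/2}.
\]
For small $\kappa$ and $0<\kappa'<\kappa$, this is a design with $|\Corr(A,Y\mid\ell)|=\kappa'$ and $\Delta'=\Delta''+O(\kappa^2)\in(\gamma,\Delta)$. Choose $\gamma'$ slightly above $\gamma$ and $r=1+2b$. The conditions of Lemma~\ref{lem:design} then hold for every $b>0$. From \eqref{eq:Gprime} with $e=0$,
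\[
\Cov(\GG'\phi_0,\GG'w)=\gamma',\qquad\Var(\GG'w)=\gamma'+2b\kappa'^2\sigma'^2,
\]
and therefore
\[
v'=v_0-\frac{\gamma'}{1+2b\kappa'^2(1-\beta')} .
\]
Let $\gamma'\downarrow\gamma$ and $\kappa'\uparrow\kappa$. The resulting lower bound differs from $V(b,\kappa)$ by at most $\gamma|\gamma/\Delta'-\beta|/(1-\beta)$, whatever the value of $b$. This is arbitrarily small if we first take $\Delta''$ close to $\Delta$ and then take $\kappa$ small.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ba\c{s}ar(1983)]{Basar1983}
Ba\c{s}ar, T. (1983). The Gaussian test channel with an intelligent jammer. \emph{IEEE Trans Inf Theory}, 29:152--157.

\bibitem[De Bartolomeis et~al.(2025)]{Bartolomeis2025}
De Bartolomeis, P., Abad, J., Wang, G., Donhauser, K., Duch, R.~M., Yang, F., and Dahabreh, I.~J. (2025). Efficient randomized experiments using foundation models. arXiv:2502.04262.

\bibitem[Fezzi(2026)]{Fezzi2026}
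Fezzi, C. (2026). Leakage, recall and the limits of temporal holdouts: auditing LLM forecasts of phase 3 cancer trial completion. arXiv:2611.37981.

\bibitem[Levy and Nikoukhah(2004)]{Levy2004}
Levy, B.~C. and Nikoukhah, R. (2004). Robust least-squares estimation with a relative entropy constraint. \emph{IEEE Trans Inf Theory}, 50:89--104.

\bibitem[Ludwig et~al.(2024)]{Ludwig2024}
Ludwig, J., Mullainathan, S., and Rambachan, A. (2024). Large language models: an applied econometric framework. arXiv:2412.07031.

\bibitem[Mezger et~al.(2026)]{Mezger2026}
Mezger, V., Kr\"uger, N., and Hahn, G. (2026). Integration of external predictions for efficient estimation of the risk ratio. arXiv:2610.00769.

\bibitem[Mou et~al.(2022)]{Mou2022}
Mou, W., Wainwright, M.~J., and Bartlett, P.~L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

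\bibitem[Robins and Ritov(1997)]{Robins1997}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat Med}, 16:285--319.

\bibitem[Rosenbaum(2002)]{Rosenbaum2002}
Rosenbaum, P.~R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Stat Sci}, 17:286--327.

\bibitem[Russo and Zou(2020)]{Russo2020}
Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans Inf Theory}, 66:302--323.

\bibitem[Schuler et~al.(2022)]{Schuler2022}
Schuler, A., Walsh, D., Hall, D., Walsh, J., and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. \emph{Int J Biostat}, 18:329--356.

\bibitem[van der Vaart(1998)]{Vaart1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

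\bibitem[Xu and Raginsky(2017)]{Xu2017}
Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Advances in Neural Information Processing Systems}, volume 30.

\bibitem[Zhang and Stadie(2026)]{Zhang2026}
Zhang, Z. and Stadie, B.~C. (2026). Temporal leakage in LLM backtesting: measurement, validation, and adjusted scores. arXiv:2608.02985.

\end{thebibliography}
\end{document}
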